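\documentclass[10pt,onecolumn,amsmath,amssymb,aps,pra,notitlepage]{revtex4-2}
\usepackage{amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\EE}{\mathbb E}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bph}{\boldsymbol\varphi}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bu}{\mathbf u}
\newcommand{\bs}{\mathbf s}
\newcommand{\bx}{\mathbf x}
\newcommand{\bk}{\mathbf k}
\newcommand{\bj}{\mathbf j}

\begin{document}

\title{Phase-Setting Complexity of Continuous-Variable Inner-Product Estimation:\\
An Exponential Advantage from Adaptivity at Fixed Mode Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributed inner-product estimation (DIPE) compares unknown states held by two platforms that exchange only classical data.
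When the states are measured by homodyne detection, a basic cost is the number of phase settings, and known bounds on it grow polynomially with the energy.
We study this cost for a fixed number $M$ of modes, ideal detectors, and arbitrary mixed states of mean energy at most $E\ge1$ per mode.
We show that $O(\epsilon^{-2}\log^{4M+1}(2E/\epsilon))$ adaptively chosen settings suffice for additive error $\epsilon$ at constant confidence, using $\operatorname{poly}(E/\epsilon)$ shots per setting.
For settings chosen in advance, possibly at random, we find the optimal number up to a constant factor for all sufficiently small $\epsilon$.
It is $\Theta(E\epsilon^{-4/7})$ for one mode, $\Theta(E^2\epsilon^{-1}\sqrt{\log(1/\epsilon)})$ for two modes, and $\Theta(E^M\epsilon^{-M/2})$ for $M\ge3$.
These lower bounds hold for any number of shots.
At fixed accuracy, adaptivity therefore reduces the number of settings from $\Theta(E^M)$ to a power of $\log E$.
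Adaptive protocols still need $\Omega(\epsilon^{-2})$ settings once $E$ exceeds a fixed power of $1/\epsilon$, and $\Omega(\log E/\log\log E)$ settings when $\epsilon$ is small and the number of shots is polynomial in $E$.
\end{abstract}

\maketitle

\section{Introduction}

Homodyne detection is the main way of reading out continuous-variable (CV) quantum systems~\cite{Weedbrook,Lvovsky}.
An experiment fixes one local-oscillator phase per mode, records many shots, and moves on to the next phase setting.
Shots and settings play different roles.
More shots sharpen one projection of the Wigner function, while only a new setting gives a new projection.
Determining an arbitrary single-mode state with at most $K$ photons takes $K+1$ settings~\cite{Leonhardt}.
It is natural to ask whether two states can be \emph{compared} from far fewer projections than are needed to determine them.

The standard form of this comparison is distributed inner-product estimation (DIPE), in which two platforms estimate $f(\rho,\sigma)=\Tr(\rho\sigma)$ by local measurements and classical communication~\cite{Elben,Anshu}.
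Tang, Zheng, Yu, and Zhang~\cite{Tang} gave a homodyne protocol for $M$-mode states of mean energy at most $E$ per mode, based on shared uniformly random phases.
For fixed $M$ and $E\ge1$, their Hoeffding bound gives $O(E^{2M}\epsilon^{-2M-2})$ settings for error $\epsilon$.
Their Bernstein bound lowers this to $O(E^M\epsilon^{-M-2})$ when many shots are taken at each setting.
Most related work counts copies rather than settings.
Wang~\cite{Wang} analyzed three other CV-DIPE protocols, and a copy lower bound is announced in Ref.~\cite{Senge}.
M\'eziani~\cite{Meziani} studied purity estimation with a new random phase for every shot.
For tomography of Gaussian states, adaptivity is known to weaken the dependence on energy greatly~\cite{Bittel,Chen}.
To our knowledge, the optimal number of settings for the inner product has not been determined, with or without adaptivity.

Here we address this question for arbitrary mixed states, with $M$ fixed and ideal detectors.
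Our main result is an adaptive protocol that uses
\begin{equation}
O\bigl(\epsilon^{-2}\log^{4M+1}(2E/\epsilon)\bigr)
\end{equation}
settings at constant confidence, with $\operatorname{poly}(E/\epsilon)$ shots at each.
The energy enters only through a logarithm, and the power of $1/\epsilon$ does not depend on $M$.
No assumption on rank or Gaussianity is made.
We also determine the nonadaptive complexity up to a constant factor for small $\epsilon$.
It is proportional to $E^M$ however many shots are available, and its dependence on $\epsilon$ takes three different forms for $M=1$, $M=2$, and $M\ge3$.
Finally, we show that the factor $\epsilon^{-2}$ is necessary at high energy, and that an almost logarithmic dependence on $E$ is necessary with polynomially many shots.
The savings concern settings only.
The total number of copies must remain $\Omega(E^{M/2})$, by the bound of Ref.~\cite{Anshu} applied to states with at most $E$ photons in each mode.

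The adaptive protocol is a form of importance sampling, as in direct fidelity estimation~\cite{Flammia,daSilva} and in DIPE by Pauli sampling~\cite{Hinsche}.
The difficulty is that the important phases depend on the unknown states and may fill only a fraction $E^{-M}$ of all phases.
We locate them using the logarithm of the difference between two homodyne outcomes.
For one mode, its mean is the logarithmic potential of the phase distribution that we wish to sample.
Each setting therefore carries information about distant phases.

Sec.~\ref{sec:access} fixes the model and relates homodyne data to this phase distribution.
Sec.~\ref{sec:protocol} gives the adaptive protocol.
Sec.~\ref{sec:complexity} states the nonadaptive complexity and the adaptive lower bounds, and Sec.~\ref{sec:conclusion} lists what remains open.
The longer proofs are in the appendices.

\section{Homodyne Access to the Important Phases}
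\label{sec:access}

We follow the conventions of Ref.~\cite{Tang}.
Let $\hat{\mathbf R}=(\hat q_1,\hat p_1,\ldots,\hat q_M,\hat p_M)^{\mathsf T}$ with $[\hat R_j,\hat R_k]=i\Omega_{jk}$.
Put $W(\bu)=e^{i\bu^{\mathsf T}\hat{\mathbf R}}$ and $\chi_X(\bu)=\Tr[XW(\bu)]$.
With $\hat N$ the total photon number, the state class is
\begin{equation}
\mathcal S_E=\{\tau\ge0:\ \Tr\tau=1,\ \Tr(\tau\hat N)\le ME\},\qquad E\ge1.
\end{equation}
Throughout, $C$ and $c$ denote positive constants that depend only on $M$ and may change from line to line.
The same holds for the constants in $O$, $\Omega$, and $\Theta$.

A phase setting is a point $\bth\in[0,\pi)^M$, at which mode $\ell$ is measured in the quadrature $\hat q_\ell\cos\theta_\ell+\hat p_\ell\sin\theta_\ell$.
A protocol chooses at most $N_\theta$ settings, and at each of them both platforms measure $n$ fresh copies.
It is \emph{nonadaptive} if the list of settings is drawn, from any joint distribution, before data are taken.
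It is \emph{adaptive} if each setting may depend on the earlier data.
Its output $\widetilde f$ must satisfy
\begin{equation}
\Pr\bigl(|\widetilde f-f(\rho,\sigma)|\le\epsilon\bigr)\ge1-\delta
\qquad\text{for all }\rho,\sigma\in\mathcal S_E.
\label{eq:goal}
\end{equation}
Allowing the platforms different settings would change $N_\theta$ by at most a factor of two.

Write $\bxi(\bth,\bs)=(s_1\cos\theta_1,s_1\sin\theta_1,\ldots,s_M\cos\theta_M,s_M\sin\theta_M)^{\mathsf T}$, and let $d\bth$ be the uniform \emph{probability} measure on $[0,\pi)^M$.
For functions on phase space, define
\begin{equation}
\langle F,G\rangle_{\bth}=2^{-M}\int_{\mathbb R^M}(\overline FG)(\bxi(\bth,\bs))\prod_\ell|s_\ell|\,d\bs,
\qquad
\langle F,G\rangle=\int\langle F,G\rangle_{\bth}\,d\bth=\int\overline FG\,\frac{d\bu}{(2\pi)^M},
\end{equation}
with norms $\|\cdot\|_{\bth}$ and $\|\cdot\|$.
The Plancherel identity~\cite{Werner} reads $\langle\chi_X,\chi_Y\rangle=\Tr(X^\dagger Y)$.

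Let $F_\tau$ equal $\chi_\tau$ on the product of $M$ disks of radius $R$, and zero elsewhere.
Put $g(\bth)=\langle F_\rho,F_\sigma\rangle_{\bth}$ and $f_R=\int g\,d\bth$.
We use the truncation bound of Ref.~\cite{Tang}: for all $\rho,\sigma\in\mathcal S_E$,
\begin{equation}
|f(\rho,\sigma)-f_R|\le\frac{4ME+2M}{R^2}.
\label{eq:bias}
\end{equation}
Taking $\rho=\sigma=\tau$ gives the same bound for $\|\chi_\tau-F_\tau\|^2$.

An outcome $\bx$ at setting $\bth$ satisfies $\EE\,e^{i\bs^{\mathsf T}\bx}=\chi_\tau(\bxi(\bth,\bs))$.
Averaging $e^{i\bs^{\mathsf T}\bx}$ over $n$ shots, for $\bs\in[-R,R]^M$, gives an unbiased estimate $\widetilde F_\tau$ of $F_\tau$ on that slice.
It has modulus at most $1$ and pointwise variance at most $1/n$.
The real number $Z(\bth)=\langle\widetilde F_\rho,\widetilde F_\sigma\rangle_{\bth}$ is the single-setting statistic of Ref.~\cite{Tang}.
With $c_R=(R^2/2)^M$, at each fixed $\bth$ we have
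\begin{equation}
\EE\|\widetilde F_\tau-F_\tau\|_{\bth}^2\le\frac{c_R}{n},\qquad
\EE Z(\bth)=g(\bth),\qquad
\operatorname{Var}Z(\bth)\le\frac{4c_R^2}{n}.
\label{eq:noise}
\end{equation}

The Wigner function can be negative, but its autocorrelation is a probability density~\cite{Werner}.
Differences of outcomes on a single platform are projections of that density.

\begin{lemma}[Homodyne Access to the Difference Distribution]
\label{lem:difference}
For any state $\tau$, the function
\begin{equation}
\mu_\tau(\bu)=(2\pi)^{-M}\Tr[\tau W(\bu)\tau W(\bu)^\dagger]
\end{equation}
is a probability density.
Let $\bu=\bxi(\bph,\mathbf r)$ have this density, and let $\bx,\bx'$ be independent outcomes for $\tau$ at setting $\bth$.
Then
\begin{equation}
\bx-\bx'\overset{d}{=}\bigl(r_\ell\sin(\theta_\ell-\varphi_\ell)\bigr)_{\ell=1}^M.
\label{eq:difference}
\end{equation}
If $\tau\in\mathcal S_E$, then $\EE|\bu|^2\le CE$.
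\end{lemma}

\begin{proof}
The trace of a product of two positive operators is nonnegative, so $\mu_\tau\ge0$.
The Weyl relations and the Plancherel identity give
$\mu_\tau(\bu)=(2\pi)^{-2M}\int e^{-i\bu^{\mathsf T}\Omega\mathbf w}|\chi_\tau(\mathbf w)|^2d\mathbf w$.
A continuous integrable function with a nonnegative Fourier transform obeys Fourier inversion.
Hence $\int\mu_\tau(\bu)e^{i\bu^{\mathsf T}\Omega\mathbf w}d\bu=|\chi_\tau(\mathbf w)|^2$.
Setting $\mathbf w=0$ gives the normalization.
For $\mathbf w=\bxi(\bth,\bs)$, the right side is the characteristic function of $\bx-\bx'$, while $\bu^{\mathsf T}\Omega\mathbf w=\sum_\ell s_\ell r_\ell\sin(\theta_\ell-\varphi_\ell)$.
This proves Eq.~\eqref{eq:difference}.
Applying it with all phases $0$, and then with all phases $\pi/2$, gives $\EE|\bu|^2=2\sum_j\operatorname{Var}_\tau(\hat R_j)\le4ME+2M$.
\end{proof}

The law of the angle $\bph$, restricted to the event $\max_\ell|r_\ell|\le R$, has the following density with respect to $d\bth$:
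\begin{equation}
\nu_\tau(\bth)=\pi^M\int_{[-R,R]^M}\mu_\tau(\bxi(\bth,\bs))\prod_\ell|s_\ell|\,d\bs.
\label{eq:nu}
\end{equation}
We write $\mu=(\mu_\rho+\mu_\sigma)/2$ and $\nu=(\nu_\rho+\nu_\sigma)/2$.

\section{Adaptive Estimation Protocol}
\label{sec:protocol}

We first show that $\nu$ is a good sampling density for every pair of states.
We then sample from a density that dominates it, using few settings.

\paragraph*{\textbf{Importance Sampling of the Phases.}}
For a pure state, $\nu_\tau(\bth)=\|F_\tau\|_{\bth}^2$.
This identity fails for mixed states, but the resulting variance bound survives.

\begin{lemma}[Energy-Independent Variance Bound]
\label{lem:variance}
For all states $\rho,\sigma$ and all $R>0$, with the convention $0/0=0$,
\begin{equation}
\int\frac{g(\bth)^2}{\nu(\bth)}\,d\bth\le32.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau=\sum_ia_i|\psi_i\rangle\langle\psi_i|$ with eigenvalues $a_1\ge a_2\ge\cdots$.
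Split it as $\tau_{\le k}+\tau_{>k}$ after the first $k\ge0$ terms.
The Cauchy--Schwarz inequality gives
\[
|\chi_{\tau_{\le k}}(\bu)|^2\le k\sum_{i\le k}a_i^2|\langle\psi_i|W(\bu)|\psi_i\rangle|^2\le k\,(2\pi)^M\mu_\tau(\bu).
\]
Put $g_\tau(\bth)=\|F_\tau\|_{\bth}^2$.
Then $\sqrt{g_\tau}\le\sqrt{k\nu_\tau}+\|\chi_{\tau_{>k}}\|_{\bth}$.
On the set where $g_\tau>4k\nu_\tau$, this implies $g_\tau\le4\|\chi_{\tau_{>k}}\|_{\bth}^2$.
Moreover, $g_\tau/\nu_\tau\le4\sum_{k\ge0}\mathrm 1[g_\tau>4k\nu_\tau]$.
The Plancherel identity and $ia_i\le1$ therefore yield
\[
\int\frac{g_\tau^2}{\nu_\tau}\,d\bth\le16\sum_{k\ge0}\sum_{i>k}a_i^2=16\sum_iia_i^2\le16.
\]
Finally, $g^2\le g_\rho g_\sigma\le(g_\rho^2+g_\sigma^2)/2$, so $g^2/\nu\le g_\rho^2/\nu_\rho+g_\sigma^2/\nu_\sigma$.
\end{proof}

\paragraph*{\textbf{Locating the Important Phases.}}
For one mode, Eq.~\eqref{eq:difference} gives
\begin{equation}
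\EE\log|x-x'|=\EE\log|r|+\EE\log|\sin(\theta-\varphi)|.
\label{eq:potential}
\end{equation}
The radius contributes only a constant.
The remaining term is the logarithmic potential of the law of $\varphi$, a device familiar from plane-wave expansions~\cite{John}.
The mass of an arc can be recovered from this potential by a singular integral.
After a suitable smoothing, the integral can be discretized with polylogarithmically many nodes and small \emph{relative} error.
Relative error is essential, because the law of $\varphi$ may consist of many narrow peaks, each of tiny mass.

Fix a sufficiently large constant $C_0$, depending only on $M$, and set
\begin{equation}
R^2=\frac{2(4ME+2M)}{\epsilon},\qquad
L=\Bigl\lceil C_0\log\frac{2E}{\epsilon}\Bigr\rceil,\qquad
h=2^{-L},\qquad n=h^{-3M-8}.
\label{eq:parameters}
\end{equation}
A \emph{box} of depth $j$ is a product of $M$ dyadic subintervals of $[0,\pi)$, each of length $\pi2^{-j}$.
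It has $2^M$ children of depth $j+1$.
Boxes of depth $L$ are called \emph{leaves}.

\begin{lemma}[Measurement of Box Masses]
\label{lem:boxes}
For $\rho,\sigma\in\mathcal S_E$ and the parameters in Eq.~\eqref{eq:parameters}, there is a probability measure $K$ on $[0,\pi)^M$ with the following properties.
\begin{enumerate}
\item[(i)] For every leaf $B$ and every $\bth\in B$, we have $h^{-M}K(B)\ge\max\{c\,\nu(\bth),h\}$.
\item[(ii)] Each box $B$ of depth $1,\ldots,L$ has a state-independent list of at most $CL^{4M}$ settings.
A fixed rule turns $n$ shots per platform at each of them into a number $\widetilde K(B)>0$.
If this is done for every box, then with probability at least $9/10$, all boxes satisfy $e^{-1/L}\le\widetilde K(B)/K(B)\le e^{1/L}$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:boxes} constructs $K$ and $\widetilde K$ explicitly.
The protocol walks down the tree of boxes, in the manner of Refs.~\cite{KM,Hinsche}, and measures only the boxes that it meets.

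\begin{algo}[Adaptive homodyne estimator]
\label{alg}
For $i=1,\ldots,N_0$, do the following.
\begin{enumerate}
\item Start from $B=[0,\pi)^M$.
\item Obtain $\widetilde K(B')$ for each child $B'$ of $B$, reusing stored values.
Move to a random child, chosen with probability proportional to $\widetilde K(B')$.
Repeat until a leaf is reached.
\item Draw $\bth_i$ uniformly from the leaf.
Let $\kappa(\bth_i)$ be $h^{-M}$ times the product of the $L$ transition probabilities used.
\item Measure both states at $\bth_i$ with fresh copies, and compute $Z(\bth_i)$.
\end{enumerate}
Return $\widetilde f=N_0^{-1}\sum_iZ(\bth_i)/\kappa(\bth_i)$.
\end{algo}

\begin{theorem}[Adaptive Phase-Setting Upper Bound]
\label{thm:adaptive}
Fix $M$, and let $E\ge1$ and $0<\epsilon,\delta<1$.
There is an adaptive homodyne protocol that satisfies Eq.~\eqref{eq:goal} with
\begin{equation}
N_\theta\le\frac{C}{\epsilon^2}\Bigl(\log\frac{2E}{\epsilon}\Bigr)^{4M+1}\log\frac2\delta,
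\qquad n\le\Bigl(\frac{2E}{\epsilon}\Bigr)^{C}.
\end{equation}
\end{theorem}

\begin{proof}
For the analysis, suppose that all values $\widetilde K(B)$ are generated in advance.
This does not change the law of the output.
Condition on values that satisfy the inequalities in Lemma~\ref{lem:boxes}(ii).
The $\bth_i$ are then independent with density $\kappa$.
Each transition probability is at least $e^{-2/L}K(B')/K(B)$.
Lemma~\ref{lem:boxes}(i) therefore gives $\kappa\ge e^{-2}\max\{c\nu,h\}$.

Each term $Z(\bth_i)/\kappa(\bth_i)$ has mean exactly $f_R$.
By Eq.~\eqref{eq:noise} and Lemma~\ref{lem:variance}, its second moment is at most
\[
\int\frac{g^2+4c_R^2/n}{\kappa}\,d\bth\le C+\frac{4e^2c_R^2}{nh}\le C.
\]
With $N_0=\lceil C\epsilon^{-2}\rceil$, Chebyshev's inequality gives $|\widetilde f-f_R|\le\epsilon/2$ with conditional probability at least $9/10$.
By Eq.~\eqref{eq:bias}, the total error is at most $\epsilon$ with probability at least $4/5$.
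Each descent uses at most $2^ML\cdot CL^{4M}+1$ settings.
The median of $O(\log(2/\delta))$ independent runs has the required confidence.
\end{proof}

The descents can run in parallel, so $L+1$ rounds of measurement suffice.
Taking $\sigma=\rho$ gives the same bound for estimating the purity of a state in $\mathcal S_E$.

\section{Phase-Setting Complexity under Different Protocol Assumptions}
\label{sec:complexity}

We now ask how much of the gain in Theorem~\ref{thm:adaptive} is due to adaptivity, and how far it can be improved.
In this section $\delta=1/3$, and $\epsilon_0>0$ is a sufficiently small constant depending only on $M$.

\subsection{Nonadaptive Protocols}

\begin{theorem}[Optimal Nonadaptive Phase-Setting Complexity]
\label{thm:nonadaptive}
Fix $M$, and let $E\ge1$ and $0<\epsilon\le\epsilon_0$.
The least $N_\theta$ for which a nonadaptive homodyne protocol satisfies Eq.~\eqref{eq:goal} is
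\begin{equation}
N_\theta=
\begin{cases}
\Theta\bigl(E\,\epsilon^{-4/7}\bigr),&M=1,\\[2pt]
\Theta\bigl(E^2\epsilon^{-1}\sqrt{\log(1/\epsilon)}\bigr),&M=2,\\[2pt]
\Theta\bigl(E^M\epsilon^{-M/2}\bigr),&M\ge3.
\end{cases}
\label{eq:nonadaptive}
\end{equation}
The upper bounds are attained with $n\le(2E/\epsilon)^C$, and the lower bounds hold for every $n$.
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper}, and the lower bounds in Appendix~\ref{app:lowerNA}.
Both proofs use the function
\begin{equation}
\epsilon_1(\eta)=\eta^{7/4},\qquad
\epsilon_2(\eta)=\eta^2\sqrt{\log(1/\eta)},\qquad
\epsilon_M(\eta)=\eta^2\quad(M\ge3).
\label{eq:rates}
\end{equation}
For small $\eta$, they show that $C(E/\eta)^M$ settings achieve error $C\epsilon_M(\eta)$, while error $c\,\epsilon_M(\eta)$ needs $c(E/\eta)^M$ settings.
Solving for $\eta$ gives Eq.~\eqref{eq:nonadaptive}.

The improvement over Ref.~\cite{Tang} comes from positivity.
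Since $|\tau_{\bj\bk}|^2\le\tau_{\bj\bj}\tau_{\bk\bk}$, a Fock-basis matrix element is controlled by the \emph{product} of its two photon numbers.
We reconstruct the elements for which this product is small and use them as a control variate.
The lower bound hides a squeezed component of weight about $\eta$, whose sign is visible only within an angle $\eta/E$ in each mode.
In one and two modes, a state of energy $E$ can couple to this component unusually strongly, which explains the two exceptional rates.

\subsection{Limits of Adaptive Protocols}

\begin{theorem}[Adaptive Phase-Setting Lower Bounds]
\label{thm:lower}
Fix $M$, and let $E\ge1$ and $0<\epsilon\le\epsilon_0$.
Every adaptive homodyne protocol satisfying Eq.~\eqref{eq:goal} obeys the following bounds.
\begin{enumerate}
\item[(a)] If $E\ge\epsilon^{-C}$, then $N_\theta\ge c\,\epsilon^{-2}$, for every $n$.
\item[(b)] $N_\theta\ge c\log E/\log\log(16nE)$.
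\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:lowerEps} and~\ref{app:lowerE}.
By part (a), Theorem~\ref{thm:adaptive} is optimal up to a power of $\log E$ whenever $E\ge\epsilon^{-C}$.
By part (b), no protocol with polynomially many shots has a setting count independent of $E$.
At fixed small $\epsilon$, and with polynomially many shots, the complexity as $E\to\infty$ is thus $(\log E)^{\Theta(1)}$ with adaptivity and $\Theta(E^M)$ without it.

\section{Conclusion}
\label{sec:conclusion}

For fixed mode number and accuracy, the inner product of two arbitrary states of mean energy $E$ can be estimated from polylogarithmically many quadrature distributions, provided that they are selected adaptively.
Without adaptivity, $\Theta(E^M)$ of them are needed at small constant error, and we have found the full dependence on the accuracy up to a constant factor.

The exact power of $\log E$ in the adaptive problem remains open.
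So do its dependence on $M$ and its dependence on $\epsilon$ at bounded energy.
Our shot count is a polynomial of high degree, which we have not optimized.
We have also assumed ideal detectors and exact phase control.
Finding the best tradeoff between shots and settings, and its behavior under loss and phase noise, would decide how useful the adaptive protocol is in practice.

\appendix

\section{Measurement of Box Masses}
\label{app:boxes}

We prove Lemma~\ref{lem:boxes}.
We first treat one point of a single-mode phase plane, and then take products and average over $\mu$.
Angles lie on the circle $\mathbb R/\pi\mathbb Z$, where $|t|$ is the distance to $0$ and $|I|$ is the length of an arc.
Because $C_0$ is large, any fixed product of powers of $C$, $L$, $R$, and $E$ that occurs below is at most $h^{-1/2}$.

\paragraph*{\textbf{A Smoothed Angle.}}
For $y>0$, the Poisson kernel and its conjugate are
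\[
P_y(t)=\frac{\sinh y\cosh y}{\sinh^2y+\sin^2t},\qquad
Q_y(t)=\frac{\sin t\cos t}{\sinh^2y+\sin^2t}.
\]
Their coefficients of $e^{2ikt}$ are $e^{-2|k|y}$ and $-i\operatorname{sgn}(k)e^{-2|k|y}$, respectively.
Hence $Q_z*Q_y=1-P_{y+z}$, with convolution taken against $dt/\pi$.
The explicit formulas give
\begin{equation}
|Q_y(t)|\le\frac{C}{|t|+y},\qquad
|Q_y'(t)|\le\frac{C}{(|t|+y)^2},\qquad
P_y(t)\ge c\coth y\ge\frac cy\quad\text{if }|t|\le8y.
\label{eq:poisson}
\end{equation}

Fix $v=r(\cos\varphi,\sin\varphi)\ne0$ and define $y$ by $\sinh y=h^2/|r|$.
Let $z$ equal $h$ with probability $1/2$, and equal each of $1,2^{-1},\ldots,2^{-L+1}$ with probability $1/(2L)$.
Define a probability measure on the circle by
\[
k_v(I)=\EE_z\int_IP_{y+z}(t-\varphi)\,\frac{dt}{\pi}.
\]
Let $I=[a,b)$ be a dyadic arc with $\pi h\le|I|\le\pi/2$.
Put $D_0=\dist(\varphi,I)+|I|$ and $D=D_0+y$.
Then
\begin{equation}
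k_v(I)\ge\frac{c|I|}{LD},\qquad
k_v(I)\ge\frac{c|I|}{L},\qquad
k_v(I)\ge c\quad\text{if }|I|=\pi h,\ \varphi\in I,\ |r|\ge h.
\label{eq:klower}
\end{equation}
Each bound follows from Eq.~\eqref{eq:poisson} by keeping one value of $z$.
For the first, take $z\in[D_0/8,D_0]$.
For the second, take $z=1$.
For the third, take $z=h$ and note that $y\le h$.

\paragraph*{\textbf{Representation by Projections.}}
Let $U(x)=\frac12\log(1+x^2/h^4)$ and $U_v(t)=U(r\sin(t-\varphi))$.
Differentiation gives $U_v'(t)=Q_y(t-\varphi)$.
Thus $(Q_z*U_v)'(t)=1-P_{y+z}(t-\varphi)$.
Integrating over $I$, we obtain
\begin{equation}
k_v(I)=\frac{|I|}{\pi}+\int_0^\pi w(t)U_v(t)\,dt,\qquad
w(t)=\frac1{\pi^2}\EE_z\bigl[Q_z(a-t)-Q_z(b-t)\bigr].
\label{eq:ridge}
\end{equation}
The weight $w$ does not depend on $v$.

Put $d(t)=h+\dist(t,\{a,b\})$ and $A(t)=|I|+\dist(t,I)$, so that $d\le A$.
We claim that
\begin{equation}
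|w(t)|\le\frac{C|I|}{d(t)A(t)}.
\label{eq:wbound}
\end{equation}
If $\dist(t,I)\le|I|$, this follows from the bound on $Q_z$, since $z\ge h$ and $A\le2|I|$.
Otherwise it follows from the bound on $Q_z'$ and the mean value theorem, since then $A\le2d$.

\paragraph*{\textbf{Discretization with Relative Error.}}
For an integer $m\ge1$, partition the circle into arcs $J$ with $|J|\le\min_Jd/m$.
Letting $d$ grow by the factor $1+1/m$ along successive arcs away from $a$ and $b$, we need at most $CmL$ arcs.
Choose $t_J\in J$, put $w_J=\int_Jw$, and define
\[
\widehat k_v(I)=\frac{|I|}{\pi}+\sum_Jw_JU_v(t_J).
\]
The function $A$ varies by at most a factor of two on each $J$.
Eq.~\eqref{eq:wbound} therefore gives $\int_J|w|\le C|I|/(mA(t))$ for all $t\in J$.
In particular, $|w_J|\le C$.
The oscillation of $U_v$ on $J$ is at most $\int_J|U_v'|$, so
\[
|\widehat k_v(I)-k_v(I)|\le\frac{C|I|}{m}\int_0^\pi\frac{dt}{A(t)(|t-\varphi|+y)}.
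\]
The two factors in the denominator have sum at least $D$.
The integral is therefore at most
\[
\frac1D\int_0^\pi\Bigl(\frac1{A(t)}+\frac1{|t-\varphi|+y}\Bigr)dt
\le\frac CD\bigl[L+\log(1+|r|/h^2)\bigr].
\]
Together with the first bound in Eq.~\eqref{eq:klower}, this gives, for every $v\ne0$,
\begin{equation}
|\widehat k_v(I)-k_v(I)|\le\frac{CL}{m}\bigl[L+\log(1+|r|/h^2)\bigr]\,k_v(I).
\label{eq:relative}
\end{equation}
Take $m=\lceil C_1L^3\rceil$.
For a large enough constant $C_1$, the relative error is at most $1/(10ML)$ whenever $|r|\le h^{-M-2}$.
Each arc $I$ then has at most $CL^4$ nodes.

\paragraph*{\textbf{Proof of Part (i).}}
Write $\bu=(v_1,\ldots,v_M)=\bxi(\bph,\mathbf r)$.
For $B=I_1\times\cdots\times I_M$, define
\[
K(B)=\EE_{\bu\sim\mu}\prod_\ell k_{v_\ell}(I_\ell),\qquad
\widehat K(B)=\EE_{\bu\sim\mu}\prod_\ell\widehat k_{v_\ell}(I_\ell).
\]
Here $K$ is a mixture of product probability measures.
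By Eq.~\eqref{eq:klower}, every box of depth $1,\ldots,L$ satisfies
\begin{equation}
K(B)\ge(ch/L)^M\ge h^{M+1/2}.
\label{eq:floor}
\end{equation}
For a leaf, the same equation gives $K(B)\ge c\,\mu\{\bph\in B,\ \min_\ell|r_\ell|\ge h\}$.

The density $\mu_\tau$ is at most $(2\pi)^{-M}$.
It is also $C\sqrt E$-Lipschitz, because
\[
\|W(\bu)\tau W(\bu)^\dagger-\tau\|_1\le2\|(W(\bu)-1)\sqrt\tau\|_2\le C\sqrt E\,|\bu|.
\]
Hence $\nu$ varies by at most $Cc_RR\sqrt E\,h$ on a leaf.
The region where some $|s_\ell|<h$ contributes at most $Cc_Rh^2$ to Eq.~\eqref{eq:nu}.
For $\bth$ in a leaf $B$, it follows that
\[
\nu(\bth)\le h^{-M}\mu\{\bph\in B,\ \min\nolimits_\ell|r_\ell|\ge h\}+\sqrt h\le Ch^{-M}K(B).
\]
With Eq.~\eqref{eq:floor}, this proves part (i).

\paragraph*{\textbf{Proof of Part (ii).}}
If $|\bu|\le h^{-M-2}$, the products defining $\widehat K(B)$ and $K(B)$ agree to relative error $1/(5L)$.
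Otherwise, Eq.~\eqref{eq:relative} bounds their difference by $C(1+\log|\bu|)^M\le C|\bu|$.
By Lemma~\ref{lem:difference}, this second case contributes at most $CEh^{M+2}\le h^{M+1}$ in expectation.
Thus
\begin{equation}
|\widehat K(B)-K(B)|\le\frac{K(B)}{5L}+h^{M+1}.
\label{eq:Kbias}
\end{equation}

Spread the constant $|I_\ell|/\pi$ evenly over the nodes of $I_\ell$.
Then $\widehat k_{v_\ell}(I_\ell)=\sum_J\phi_{\ell,J}(r_\ell\sin(t_{\ell,J}-\varphi_\ell))$, with known functions satisfying $|\phi_{\ell,J}|\le C(1+U)$.
Expanding the product and applying Eq.~\eqref{eq:difference} to each term gives
\[
\widehat K(B)=\frac12\sum_{\tau\in\{\rho,\sigma\}}\ \sum_{J_1,\ldots,J_M}\EE\prod_\ell\phi_{\ell,J_\ell}(x_\ell-x_\ell').
\]
Here $\bx,\bx'$ are independent outcomes for $\tau$ at the setting $(t_{1,J_1},\ldots,t_{M,J_M})$.
There are at most $CL^{4M}$ such settings.
Define $\widetilde K(B)$ by replacing each expectation with an average over $n/2$ disjoint pairs of shots.
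If the result is below $h^{M+1}$, replace it by $h^{M+1}$.

The square of each product is at most $C(1+|\bx-\bx'|^2/h^4)$, whose mean is at most $CEh^{-4}$.
Before the last replacement, the estimate therefore has variance at most $h^{-5}/n$.
There are at most $2h^{-M}$ boxes.
By Chebyshev's inequality, all estimates are within $h^{M+1}$ of their means except with probability $2h^{-3M-7}/n=2h\le1/10$.
On that event, Eqs.~\eqref{eq:floor} and~\eqref{eq:Kbias} show that every relative error is at most $2/(5L)$, and that no replacement occurs.
This proves part (ii). \qed

\section{Nonadaptive Upper Bound}
\label{app:upper}

Let $\Lambda\ge4E$ be a power of two, and put $\eta=E/\Lambda$, $R=\Lambda$, and $n=\lceil c_R^2\Lambda^4\rceil$.
We construct a nonadaptive estimator with $C\Lambda^M$ settings and $\EE|\widetilde f-f|\le C\epsilon_M(\eta)$.
Markov's inequality then gives the upper bounds in Theorem~\ref{thm:nonadaptive}.

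\paragraph*{\textbf{Truncation in the Product of Photon Numbers.}}
Let $\hat H=\hat N+1$, with eigenvalue $H_{\bj}$ on the Fock state $|\bj\rangle$.
Let $\mathcal V_\lambda$ be the finite-dimensional space spanned by the characteristic functions of the operators $|\bj\rangle\langle\bk|$ with $H_{\bj}H_{\bk}\le\lambda^2$.
Write $\Pi_\lambda$ for the orthogonal projection onto it.
For $\tau\in\mathcal S_E$, positivity gives
\begin{equation}
\sum_{\bj,\bk}H_{\bj}H_{\bk}|\tau_{\bj\bk}|^2\le[\Tr(\tau\hat H)]^2\le CE^2.
\label{eq:cross}
\end{equation}
Together with Eq.~\eqref{eq:bias}, this implies
\begin{equation}
\|F_\tau-\Pi_\lambda F_\tau\|\le\|F_\tau-\Pi_\lambda\chi_\tau\|\le CE/\lambda\qquad(1\le\lambda\le\Lambda).
\label{eq:approx}
\end{equation}

\begin{lemma}[Slice Inequality]
\label{lem:slice}
There is a constant $C_2$, depending only on $M$, such that $\|V\|_{\bth}^2\le C_2\lambda^M\|V\|^2$ for all $\lambda\ge1$, all $V\in\mathcal V_\lambda$, and all $\bth$.
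\end{lemma}

\begin{proof}
Phase rotations preserve $\mathcal V_\lambda$, so we may take $\bth=0$.
Let $V=\chi_X$, and let $X(\bk,\bk')$ be the momentum-space kernel of $X$.
Then $V(\bxi(0,\bs))=\int X(\bk,\bk+\bs)\,d\bk$.
Put $\omega(\bk,\bk')=1+(|\bk||\bk'|/\lambda)^{2M}$.
One of $|\bk|$ and $|\bk+\bs|$ is at least $|\bs|/2$, so
\[
\int\frac{d\bk}{\omega(\bk,\bk+\bs)}\le2\int\frac{d\bk}{1+(|\bk||\bs|/2\lambda)^{2M}}=C\Bigl(\frac{\lambda}{|\bs|}\Bigr)^M.
\]
The Cauchy--Schwarz inequality and $\prod_\ell|s_\ell|\le|\bs|^M$ now give
\[
\|V\|_0^2\le C\lambda^M\iint\omega|X|^2
=C\lambda^M\Bigl(\|X\|_2^2+\lambda^{-2M}\bigl\||\hat{\mathbf p}|^MX|\hat{\mathbf p}|^M\bigr\|_2^2\Bigr).
\]
Since $|\hat{\mathbf p}|^{2M}$ is a polynomial of degree $2M$ in the ladder operators, $|\hat{\mathbf p}|^{2M}\le C\hat H^M$.
The last squared norm is thus at most $C\|\hat H^{M/2}X\hat H^{M/2}\|_2^2\le C\lambda^{2M}\|X\|_2^2$.
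\end{proof}

\paragraph*{\textbf{Construction of the Control Variate.}}
We adapt the multilevel Monte Carlo approximation of Krieg~\cite{Krieg}, with slices in place of point values.
For a function $Y$ on the slice at $\bth$, define $\Pi_\lambda^{\bth}Y\in\mathcal V_\lambda$ by requiring $\langle V,\Pi_\lambda^{\bth}Y\rangle=\langle V,Y\rangle_{\bth}$ for all $V\in\mathcal V_\lambda$.
By Lemma~\ref{lem:slice}, $\|\Pi_\lambda^{\bth}Y\|^2\le C_2\lambda^M\|Y\|_{\bth}^2$.

Start from $G^{(1/2)}=0$.
For $\lambda=1,2,4,\ldots,\Lambda$, use $N_\lambda=\lceil8C_2\lambda^M\rceil$ new independent uniform settings, and put
\[
G^{(\lambda)}=G^{(\lambda/2)}+\frac1{N_\lambda}\sum_{i=1}^{N_\lambda}\Pi_\lambda^{\bth_i}\bigl(\widetilde F_\tau-G^{(\lambda/2)}\bigr).
\]
This recursion is only post-processing, and it uses $C\Lambda^M$ settings in total.
Given the earlier data, $G^{(\lambda)}$ has mean $\Pi_\lambda F_\tau$.
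Eqs.~\eqref{eq:noise} and~\eqref{eq:approx} show that $a_\lambda=\EE\|F_\tau-G^{(\lambda)}\|^2$ obeys
\[
a_\lambda\le CE^2\lambda^{-2}+\tfrac18\bigl(a_{\lambda/2}+c_R/n\bigr),\qquad a_{1/2}\le1.
\]
By induction, $\lambda^2a_\lambda\le CE^2$.
Setting $G_\tau=G^{(\Lambda)}$ and $e_\tau=F_\tau-G_\tau$, we have
\begin{equation}
\EE\|e_\tau\|^2\le C\eta^2.
\label{eq:residual}
\end{equation}

\paragraph*{\textbf{The Estimator.}}
With $N=\Lambda^M$ further independent uniform settings, output
\[
\widetilde f=\operatorname{Re}\Bigl\{\langle G_\rho,G_\sigma\rangle+\frac1N\sum_{i=1}^N\bigl[Z(\bth_i)-\langle G_\rho,G_\sigma\rangle_{\bth_i}\bigr]\Bigr\}.
\]
By Eqs.~\eqref{eq:bias} and~\eqref{eq:noise}, truncation and shot noise contribute at most $C\eta^2$ to the mean absolute error.
What remains is the Monte Carlo error in integrating
\begin{equation}
g(\bth)-\langle G_\rho,G_\sigma\rangle_{\bth}
=\langle e_\rho,F_\sigma\rangle_{\bth}+\langle F_\rho,e_\sigma\rangle_{\bth}-\langle e_\rho,e_\sigma\rangle_{\bth}.
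\label{eq:three}
\end{equation}
For any integrand $\phi$, the mean absolute Monte Carlo error is at most $\min\{2\|\phi\|_{L^1},\|\phi\|_{L^2}/\sqrt N\}$.
The last term of Eq.~\eqref{eq:three} has $L^1$ norm at most $\|e_\rho\|\|e_\sigma\|$, so it contributes $C\eta^2$.
By symmetry, it suffices to treat the first term.

\paragraph*{\textbf{Two or More Modes.}}
Put $V=\Pi_\Lambda\chi_\sigma$.
By Eq.~\eqref{eq:approx}, $\langle e_\rho,F_\sigma-V\rangle_{\bth}$ has $L^1$ norm at most $C\eta\|e_\rho\|$, and it contributes $C\eta^2$.
Let $\lambda_0\in[E,2E)$ be a power of two.
For dyadic $\lambda\in(\lambda_0,\Lambda]$, put $b_\lambda=\|(\Pi_\lambda-\Pi_{\lambda/2})\chi_\sigma\|$.
Eq.~\eqref{eq:cross} gives $\sum\lambda^2b_\lambda^2\le CE^2$.
Lemma~\ref{lem:slice} and the Cauchy--Schwarz inequality then yield
\[
\sup_{\bth}\|V\|_{\bth}\le CE^{M/2}+C\sum_\lambda\lambda^{M/2}b_\lambda\le
\begin{cases}
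CE\sqrt{\log(1/\eta)},&M=2,\\
CE\Lambda^{M/2-1},&M\ge3.
\end{cases}
\]
The $L^2$ norm of $\langle e_\rho,V\rangle_{\bth}$ is at most $\|e_\rho\|$ times this supremum.
Dividing by $\sqrt N=\Lambda^{M/2}$ and using Eq.~\eqref{eq:residual} gives the contribution $C\epsilon_M(\eta)$.

\paragraph*{\textbf{One Mode.}}
Here we first improve $G_\tau$ on the disk $|\bu|\le\sqrt\Lambda$.
Write $\chi_\tau(s\cos\theta,s\sin\theta)=\sum_kc_k(s)e^{ik\theta}$ for $s\ge0$.
Let $\hat X$ and $\hat P$ be the quadratures at phases $\theta$ and $\theta+\pi/2$, and let $W=e^{is\hat X}$.
From $\partial_\theta W=is(\hat P-s/2)W$ and $W\hat P=(\hat P-s)W$, we get
\begin{equation}
\Bigl(\partial_\theta^2+\frac{s^4}{4}\Bigr)\chi_\tau=-s^2\Tr[\hat P\tau\hat PW]-is\Tr[\tau\hat XW].
\label{eq:helmholtz}
\end{equation}
This is immediate for finite Fock support.
It extends to $\mathcal S_E$, coefficient by coefficient, because $\hat R_i\tau\hat R_j$ and $\tau\hat R_j$ converge in trace norm under Fock truncation of $\tau$.
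These operators have Hilbert--Schmidt norm at most $CE$.
The operators $\hat P\tau\hat P$ and $\tau\hat X$ are combinations of them with bounded coefficients.
For $s^2\le\Lambda\le|k|$, we have $k^2-s^4/4\ge3\Lambda^2/4$.
Parseval's identity on each circle, followed by the Plancherel identity, therefore gives
\begin{equation}
\int_0^{\sqrt\Lambda}\sum_{|k|\ge\Lambda}|c_k(s)|^2\,ds\le C\Lambda^{-4}\Lambda^{3/2}E^2=C\eta^2\Lambda^{-1/2}.
\label{eq:high}
\end{equation}

Add the $\Lambda$ settings $\theta_0+\pi j/\Lambda$, for $0\le j<\Lambda$, with $\theta_0$ uniform on $[0,\pi/\Lambda)$.
They give $2\Lambda$ equally spaced samples on each circle.
For $s\le\sqrt\Lambda$, redefine $G_\tau$ as the discrete Fourier series of these samples, with frequencies $|k|<\Lambda$.
Without noise, its $k$th coefficient is $\sum_mc_{k+2\Lambda m}e^{2i\Lambda m\theta_0}$, and the summands are orthogonal as functions of $\theta_0$.
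The expected mean-square error on a circle is thus at most $2\sum_{|k|\ge\Lambda}|c_k(s)|^2+1/n$.

Use Eq.~\eqref{eq:high} inside the disk and the earlier bound~\eqref{eq:residual} outside it.
The new $e_\tau$ still satisfies Eq.~\eqref{eq:residual}, and it also satisfies
\begin{equation}
\EE\iint|e_\tau(\bxi(\theta,s))|^2\,ds\,d\theta\le C\eta^2\Lambda^{-1/2}.
\label{eq:unweighted}
\end{equation}

Now let $p=\sum_ia_i|\psi_i|^2$ be a quadrature density of $\sigma$, and put $T=\sum_ia_i|\psi_i'|^2$.
Then $\int T\le2E+1$ and $|p'|^2\le4pT$.
Hence $\|p\|_\infty\le\int|p'|\le C\sqrt E$, and
\[
\int s^2|\chi_\sigma(\bxi(\theta,s))|^2\,ds=2\pi\int|p'|^2\le CE^{3/2}.
\]
By the Cauchy--Schwarz inequality in $s$ and Eq.~\eqref{eq:unweighted}, the expected squared $L^2$ norm of $\langle e_\rho,F_\sigma\rangle_\theta$ is at most $CE^{3/2}\eta^2\Lambda^{-1/2}$.
Dividing by $N=\Lambda$ gives $C\eta^{7/2}$.
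This term therefore contributes $C\eta^{7/4}$, as required. \qed

\section{Lower Bounds}

We use the following facts about Schwartz operators~\cite{KKW}.
An operator $X$ has a Schwartz integral kernel exactly when $\chi_X$ is a Schwartz function.
In that case, $\|\hat HX\|_1$ is bounded by a fixed continuous Schwartz seminorm of $\chi_X$, where $\hat H=\hat N+1$.
For Hermitian $X$, this norm also bounds $\Tr(\hat H|X|)$.
We write $(S_b\psi)(\bx)=b^{M/2}\psi(b\bx)$ for the squeezing unitary.
Other notation is local to each subsection.

\subsection{Nonadaptive Protocols}
\label{app:lowerNA}

\paragraph*{\textbf{A Component Visible in a Narrow Cone.}}
The construction is an operator version of the invisible functions of x-ray tomography~\cite{SSW}.
Let $\alpha\ne0$ be a real even Schwartz function with Fourier support in $\{1\le|k|\le2\}$.
Let $\beta\ne0$ be smooth, even, nonnegative, and supported in $[-1,1]$.
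The single-mode operator with kernel $\alpha(\frac{x+x'}2)\beta(x-x')$ has characteristic function $\widehat\alpha(u_q)\beta(u_p)$.
Let $\Delta$ be its $M$th tensor power.
It is Hermitian and traceless, so we may scale it to make its positive and negative parts $\Delta_\pm$ states.
Both have finite energy.

For small $\eta$, put $b^2=E/\eta$ and
\[
\rho_\pm=(1-c\eta)|0\rangle\langle0|+c\eta\,S_b\Delta_\pm S_b^\dagger.
\]
The squeezed states have energy at most $Cb^2$, so $\rho_\pm\in\mathcal S_E$ for small $c$.
The characteristic function of $\rho_+-\rho_-$ vanishes unless $|u_{q,\ell}|\ge b$ and $|u_{p,\ell}|\le1/b$ for all $\ell$.
The two states thus have identical outcome distributions unless $|\tan\theta_\ell|\le b^{-2}$ for all $\ell$.

\paragraph*{\textbf{Choice of the Second State.}}
Let $\gamma=\sup_{\sigma\in\mathcal S_E}|\Tr(\sigma S_b\Delta S_b^\dagger)|$.
Call a real function $\phi$ admissible if
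\[
\|\phi\|_2\le C,\qquad\|\nabla\phi\|_2^2\le C\eta,\qquad\||\bx|\phi\|_2^2\le C/\eta.
\]
Then $S_b\phi$ has energy at most $CE$.
A small constant multiple of $|S_b\phi\rangle\langle S_b\phi|$ can therefore be completed with vacuum to a state in $\mathcal S_E$.
Since the vacuum also lies in $\mathcal S_E$, we get $|(\phi,\Delta\phi)|\le C\gamma$, where $(\cdot,\cdot)$ is the inner product of $L^2(\mathbb R^M)$.
By polarization, $|(\phi,\Delta\phi')|\le C\gamma$ for admissible $\phi$ and $\phi'$.

Let $\zeta$ be the result of applying the kernel of $\Delta$ to the constant function $1$.
It is a real Schwartz function.
It is nonzero because its Fourier transform in each mode is proportional to $\widehat\alpha(k)\widehat\beta(k/2)$, and $\widehat\beta>0$ on $[-1,1]$.
Moreover, $\int\Delta\zeta=\|\zeta\|_2^2>0$.
Take $\phi'=\sqrt\eta\,\zeta$ and
\[
\phi(\bx)=
\begin{cases}
\eta^{1/4}e^{-\eta x^2},&M=1,\\
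\sqrt{\eta/l}\,\min\{l,\max\{0,l-\log|\bx|\}\},\quad l=\tfrac12\log(1/\eta),&M=2,\\
\sqrt\eta\,(\Delta\zeta)(\bx),&M\ge3.
\end{cases}
\]
All of these are admissible.
The second is Moser's function~\cite{Moser}.
It is supported in $|\bx|\le\eta^{-1/2}$, with $\|\nabla\phi\|_2^2=2\pi\eta$ and $\|\phi\|_2^2\le C/l$.

For $M\ge3$, we have $(\phi,\Delta\phi')=\eta\|\Delta\zeta\|_2^2$.
For $M\le2$, the ratio $\phi/\phi(0)$ lies in $[0,1]$ and tends to $1$ pointwise as $\eta\to0$.
Dominated convergence gives $(\phi,\Delta\phi')\ge c\sqrt\eta\,\phi(0)$ for small $\eta$.
In every case $\eta\gamma\ge c\,\epsilon_M(\eta)$.
Hence some $\sigma\in\mathcal S_E$ satisfies
\begin{equation}
|f(\rho_+,\sigma)-f(\rho_-,\sigma)|\ge c\,\epsilon_M(\eta).
\label{eq:gap}
\end{equation}

\paragraph*{\textbf{Random Rotation.}}
Rotate $\rho_\pm$ and $\sigma$ by a common uniformly random vector of phases, and choose the sign uniformly.
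This preserves energies and inner products.
Each nonadaptive setting falls in the rotated cone with probability at most $b^{-2M}$.
If none does, the data are independent of the sign.
If $2\epsilon$ is smaller than the gap in Eq.~\eqref{eq:gap}, an accurate estimate determines the sign.
Thus $2/3\le1/2+N_\theta b^{-2M}$, which gives $N_\theta\ge(E/\eta)^M/6$.
This completes the proof of Theorem~\ref{thm:nonadaptive}. \qed

\subsection{Adaptive Protocols: Dependence on the Accuracy}
\label{app:lowerEps}

In this subsection and the next we use one mode, and leave any others in the vacuum.
We build a superposition of many displaced states, such that each setting sees the relative sign of at most one pair.

Put $m=\lceil\epsilon^{-3}\rceil$.
Let $\beta$ be a smooth real radial function that equals $1$ for $|\bu|\le1/2$ and vanishes for $|\bu|\ge1$.
Define a Hermitian operator $B$ by $\chi_B(\bu)=e^{-|\bu|^2/4}\beta(\bu/m)$, and let $D=B-|0\rangle\langle0|$.
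Every Schwartz seminorm of $\chi_D$ decays faster than any power of $m$.
Hence $\|\hat HD\|_1\le m^{-2}$ for small $\epsilon$.

For $a=1,\ldots,m$, put $t_a=a+2ma^2$, $\bu_a=m^8(t_a,t_a^2)$, and $W_a=W(\bu_a)$.
For $a\ne a'$, the vector $\bu_a-\bu_{a'}$ has length at least $m^8$ and integer slope $t_a+t_{a'}\le6m^3$.
The slope determines $a+a'$ and $a^2+a'^2$, and hence the unordered pair.
Directions of distinct pairs therefore differ by an angle of at least $cm^{-6}$.

For $z\in\{\pm1\}^m$, put $V_z=\sum_az_aW_a$ and
\[
\rho_z=\frac{1}{1+m\|D\|_1}\Bigl[\frac1mV_zBV_z^\dagger+\sum_aW_a|D|W_a^\dagger\Bigr].
\]
For $Y\ge0$, the Cauchy--Schwarz inequality gives $V_zYV_z^\dagger\le m\sum_aW_aYW_a^\dagger$.
Consequently,
\[
0\le\rho_z\le2\sum_aW_a\bigl(|0\rangle\langle0|+|D|\bigr)W_a^\dagger,
\]
and the energy of $\rho_z$ is at most $m^C$.
The characteristic function of $W_aBW_{a'}^\dagger$ is supported within distance $m$ of $\bu_{a'}-\bu_a$.
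The terms with $a\ne a'$ are therefore traceless, so $\Tr\rho_z=1$.
Each line through the origin meets the supports of these terms for at most one unordered pair.
The data at any setting can thus be simulated exactly by reading at most two coordinates of $z$.

Let $\sigma=\rho_{(1,\ldots,1)}$ and $\bar z=m^{-1}\sum_az_a$.
The state $\rho_z$ is within $C/m$ in trace norm of $m^{-1}V_z|0\rangle\langle0|V_z^\dagger$.
Distinct vectors $W_a|0\rangle$ have exponentially small overlaps.
Therefore $f(\rho_z,\sigma)=\bar z^2+O(1/m)$.

Draw the $z_a$ independently, with common mean either $1/2$ or $1/2+8\epsilon$.
By Chebyshev's inequality, $\bar z$ is within $\epsilon$ of its mean except with probability $\epsilon$.
The two resulting ranges of $\bar z^2$ are at least $6\epsilon$ apart.
If $E\ge m^C$, a valid protocol thus distinguishes the two means with probability at least $2/3-\epsilon$, while reading at most $2N_\theta$ independent signs.
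Each sign contributes relative entropy $O(\epsilon^2)$.
Pinsker's inequality gives $N_\theta\ge c\,\epsilon^{-2}$, which is Theorem~\ref{thm:lower}(a). \qed

\subsection{Adaptive Protocols: Dependence on the Energy}
\label{app:lowerE}

Let $N=N_\theta$ and $w=\lceil C_3\log(2nN)\rceil$, with $C_3$ large.
We hide the orientation of a squeezed cat state by moment matching~\cite{LNS} at $N$ nested angular scales.

\paragraph*{\textbf{Distant Phases See Only Low Moments.}}
Let $\tau_\pm$ be the even and odd superpositions of the two coherent states with $\langle\hat q\rangle=0$ and $\langle\hat p\rangle=\pm\sqrt w$, squeezed by $S_b$ with $b\ge1$.
They are orthogonal pure states of energy at most $Cwb^2$.
Write $\tau_\pm^\varphi$ for their rotations by $\varphi$.
Define
\[
V(t)=b^2\sin^2t+b^{-2}\cos^2t,\qquad
\Phi_t(x)=\frac1{2\sqrt{\pi V(t)}}\sum_\pm e^{-(x\pm b\sqrt w\sin t)^2/V(t)}.
\]
At phase $t$, the product of the two component wavefunctions has $L^1$ norm $e^{-wb^2\sin^2t/V(t)}$.
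If $|\sin t|\ge b^{-2}$, the outcome densities of both $\tau_\pm$ are therefore within $Ce^{-w/2}$ of $\Phi_t$ in $L^1$.

Let $t_0$ be real, and let $t$ be complex with $|t-t_0|\le c|\sin t_0|/\sqrt w$.
Then $V(t)/V(t_0)=1+O(c)$, and the two centers move by $O(c)\sqrt{V(t_0)}$.
For small $c$, the map $t\mapsto\Phi_t$ is thus analytic on this disk, with $\|\Phi_t\|_{L^1}\le C$.

Let $I$ be an interval with center $\varphi_I$ and half-length $l\ge b^{-2}$.
Call $\theta$ \emph{far} from $I$ if $|\sin(\theta-\varphi_I)|\ge C_4wl$.
For large $C_4$, the disk around $t_0=\theta-\varphi_I$ then has radius at least $2l$.
Cauchy's estimate bounds the degree-$w$ Taylor remainder on $I$ by $C2^{-w}$.
So for far $\theta$ and $\varphi\in I$, the outcome density of $\tau_\pm^\varphi$ is within $Ce^{-w/2}$ in $L^1$ of a polynomial in $\varphi$ of degree at most $w$.
The polynomial is the same for both signs.

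\paragraph*{\textbf{Nested Moment Matching.}}
Put $\vartheta=1/(8w^3N)$, $\varkappa=\vartheta/(100C_4wN)$, and $b^2=\varkappa^{-N}$.
Build a tree of intervals with root $I_0=[-1,1]$ and half-length $\varkappa^j$ at depth $j\le N$.
An interval of depth $j<N$ has $20N$ children, placed symmetrically about its center, with centers spaced by $4C_4w\varkappa^{j+1}$.
The children lie within $\vartheta\varkappa^j$ of that center.
Every phase is far from all but at most one of them.

For a path $I_0\supset\cdots\supset I_N$, we define measures $\lambda_j$ on $I_j$, starting from $\lambda_N=\frac34\delta_{\varphi_{I_N}}$.
Given $\lambda_{j+1}$, rescale $I_j$ to $[-1,1]$.
Let $\omega$ be the arcsine probability measure, and let $\Gamma(x,y)=1+2\sum_{k=1}^wT_k(x)T_k(y)$ be the Chebyshev reproducing kernel.
Set
\[
\lambda_j(dy)=\lambda_{j+1}(dy)+\Bigl[\frac1{4N}-\int\bigl(\Gamma(x,y)-\Gamma(0,y)\bigr)\lambda_{j+1}(dx)\Bigr]\omega(dy).
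\]
The added measure has mass $1/(4N)$, so $\lambda_0$ has mass $1$.
It is nonnegative, because $|T_k'|\le k^2$ bounds the integral by $2w^3\vartheta=1/(4N)$.
For a polynomial $P$ of degree at most $w$, the reproducing property gives
\[
\int P\,d\lambda_j=\Bigl(1-\frac{j+1}{4N}\Bigr)P(0)+\frac1{4N}\int P\,d\omega.
\]
The moments of $\lambda_j$ up to order $w$ therefore depend only on $I_j$.
The measure added at step $j$ depends on $\lambda_{j+1}$ only through such moments.
Hence $\lambda_0-\lambda_j$ depends only on $I_0,\ldots,I_j$.

Define
\[
\rho_\pm=\frac34\tau_\pm^{\varphi_{I_N}}+\int\tau_+^\varphi\,(\lambda_0-\lambda_N)(d\varphi),\qquad\sigma=\rho_+.
\]
Then $f(\rho_+,\sigma)\ge9/16$ and $f(\rho_-,\sigma)\le7/16$.
If $\theta$ is far from $I_j$, changing the sign or the path below $I_j$ changes the outcome distribution at $\theta$ by at most $Ce^{-w/2}$ in total variation.

\paragraph*{\textbf{Each Setting Reveals One Level.}}
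Choose the path and the sign uniformly.
Consider a simulated experiment that answers the $j$th setting using the sign $+$ and the path that continues from $I_j$ through leftmost children.
In the simulation, the $j$th setting is independent of which child of $I_{j-1}$ is $I_j$.
It is therefore far from $I_j$, for all $j\le N$, except with probability $1/20$.
As long as this holds, the real and simulated data can be coupled, with total failure probability $CnNe^{-w/2}\le1/20$.
The simulated data are independent of the sign.
No protocol can thus identify the sign with probability above $3/5$.

An estimate with error $\epsilon<1/16$ does identify the sign.
A valid protocol can therefore exist only if these states are not all in $\mathcal S_E$, which forces
\[
E\le Cw\varkappa^{-N}\le(2wN)^{CN}.
\]
If $N\ge\log E$, there is nothing to prove.
Otherwise $\log(2wN)\le C\log\log(16nE)$, and Theorem~\ref{thm:lower}(b) follows. \qed

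\end{document}
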